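\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Cost of Pareto Front Tracing Without Corrector Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizers of weighted sums of $p$ smooth, strongly convex objectives solve a system of partial differential equations (PDEs) in the weights. We ask how many evaluations of its right-hand side are needed to approximate these Pareto optimal solutions on a prescribed set of weights. For every compact set and every accuracy, we determine this number up to constant factors by an explicit recursion over dyadic cubes. The upper bound is attained by Runge--Kutta steps along a tree, with step sizes that vary from branch to branch. The lower bound applies to all deterministic adaptive methods and is obtained by folding the objectives between the evaluation points. For the entire weight space and $C^{q+2}$ objectives, it follows that corrector steps gain one order of accuracy if $p=2$, save a factor of order $\log^2(1/\eps)$ at accuracy $\eps$ if $p=3$ and $q=1$, and save at most a constant factor in all other cases.
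\end{abstract}

\section{Introduction}

Choosing between conflicting objectives usually requires many compromise solutions, and computing them can be expensive. We study this expense for the problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\R^n}\ f(x)=(f_1(x),\dots,f_p(x))
\end{equation}
with smooth, strongly convex objectives. Its Pareto optimal solutions are the minimizers $x(\lambda)$ of the weighted sums of the objectives, and they depend on $d=p-1$ independent weights.

L\"ohken, Bolten, Gottschalk and Klamroth~\cite{LBGK} compute $x(\lambda)$ from one initial solution by integrating a system of PDEs. They apply a Runge--Kutta (RK) method of order $q$ along the lines of a grid and average the results from different directions. For $C^{q+2}$ objectives, their error bound gives accuracy $\eps$ at the grid points after $O(\eps^{-d/q})$ evaluations of the right-hand side. Their method has no corrector steps, so errors accumulate along the integration paths. As possible improvements, they name corrector steps and, when few solutions are wanted, integration along segments from the initial weight.

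With two objectives, the integration path is essentially given. With three or more, one may choose a network of paths, distribute the evaluations over it, and combine the results in any way. This raises the question studied here: \emph{given the set $K$ of weights of interest, what is the cheapest way to integrate the system, and how much is lost by not correcting?}

Our main result, Theorem~\ref{thm:main}, determines the optimal number of evaluations for every compact $K$, up to constants that depend neither on $K$ nor on $\eps$. For the entire weight space and $n\ge p-1$, we obtain the following orders of growth.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & bound from \cite{LBGK} & optimal, no corrector & optimal, with corrector\\
\midrule
$p=2$ & $\eps^{-1/q}$ & $\eps^{-1/q}$ & $\eps^{-1/(q+1)}$\\
$p=3$, $q=1$ & $\eps^{-2}$ & $\eps^{-1}\log^2(1/\eps)$ & $\eps^{-1}$\\
all other cases & $\eps^{-d/q}$ & $\eps^{-d/(q+1)}$ & $\eps^{-d/(q+1)}$\\
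\bottomrule
\end{tabular}
\end{center}

Thus, from three objectives on, the same RK method gains one order without additional smoothness, apart from an unavoidable logarithmic factor in one case. The theorem also covers sparse sets of weights. For example, with three objectives and Euler steps, any $k$ solutions can be computed with $O(\eps^{-1}\log^2k)$ evaluations, whereas $k$ separate integrations take order $\eps^{-1}k$.

Section~\ref{sec:background} fixes the setting and discusses related work. Section~\ref{sec:cost} states the main theorem and proves the lower bound. The optimal strategy and its error analysis follow in Section~\ref{sec:integration}. Section~\ref{sec:examples} treats particular sets of weights and predictor--corrector methods, and Section~\ref{sec:conclusions} concludes.

\section{Mathematical Background and Related Work}\label{sec:background}

\subsection{Weighted Sums and the Tracing Equations}

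We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps. Open and closed balls are denoted by $B(a,\rho)$ and $\bar B(a,\rho)$. Fix integers $n,q\ge1$ and $p\ge2$ and a number $L>1$. Let $\F$ be the class of problems \eqref{eq:MOP} such that each $f_i\in C^{q+2}(\R^n)$ satisfies
\begin{equation}\label{eq:class}
\|\nabla f_i(0)\|\le L,\qquad \nabla^2f_i\succeq L^{-1}I,\qquad \|D^kf_i\|\le L\quad(2\le k\le q+2).
\end{equation}
Throughout, we use
\[
d=p-1,\qquad \alpha=\frac1{q+1},\qquad r=1+\frac1q,\qquad\text{so that}\qquad \frac1r=1-\alpha=q\alpha .
\]
Positive constants $c,C,C_0,\dots$ depend only on $n,p,q,L$ and the RK method chosen below. We write $\asymp$ for equality up to such constants.

The weight space is $\Delta=\{\lambda\in\R^d:\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$. For $\lambda\in\Delta$, the weighted sum $f_\lambda=\sum_{i=1}^d\lambda_if_i+(1-\sum_{i=1}^d\lambda_i)f_p$ also satisfies \eqref{eq:class}. Its unique minimizer $x(\lambda)$ is Pareto optimal, and
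\begin{equation}\label{eq:residual}
L^{-1}\|z-x(\lambda)\|\le\|\nabla f_\lambda(z)\|\le L\|z-x(\lambda)\|\qquad(z\in\R^n).
\end{equation}
Differentiating $\nabla f_\lambda(x(\lambda))=0$ gives the system of \cite{LBGK},
\begin{equation}\label{eq:pde}
\partial_{\lambda_i}x=g_i(x,\lambda)\coloneqq-\bigl(\nabla^2f_\lambda(x)\bigr)^{-1}\bigl(\nabla f_i(x)-\nabla f_p(x)\bigr),\qquad i=1,\dots,d.
\end{equation}
On bounded subsets of $\R^n\times\Delta$, the derivatives of $g_i$ up to order $q$ are bounded uniformly over $\F$. Hence so are the derivatives of $x(\cdot)$ up to order $q+1$ on $\Delta$.

\subsection{Tracing Methods and Their Cost}

Let $K\subseteq\Delta$ be compact, with at least two points, and let $\lambda^0\in K$.

\begin{definition}\label{def:cost}
A \emph{tracing method} is a deterministic procedure that receives $x(\lambda^0)$, evaluates $(g_1,\dots,g_d)$ at adaptively chosen points of $\R^n\times\Delta$, and returns a map $\tilde x\colon K\to\R^n$. We denote by $N(K,\eps)$ the least positive integer $N$ such that some tracing method with at most $N$ evaluations satisfies
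\[
\sup_{\lambda\in K}\|\tilde x(\lambda)-x(\lambda)\|\le\eps\qquad\text{for all } f\in\F.
\]
\end{definition}

The definition allows RK and multistep methods along arbitrary paths, step size control, extrapolation, averaging and interpolation. It excludes corrector steps, which use the residual $\nabla f_\lambda$. These are considered in Section~\ref{subsec:pc}.

\subsection{Related Work}

Predictor--corrector methods for Pareto sets are developed in \cite{Hil,MS}. Direct integration was proposed for two objectives in \cite{BDGK} and for arbitrary $p$ in \cite{LBGK}. Liu and Grigas \cite{LG} bound the cost of ODE methods for solution paths with one parameter. For general initial value problems with $C^q$ right-hand side, the optimal order $\eps^{-1/q}$ is classical; see Kacewicz \cite{Kac}. Daun and Heinrich \cite{DH} use multilevel methods for families of initial value problems. There the parameter is distinct from the integration variable, so there is no choice of paths.

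The closest algorithmic precedent is due to Zhou, Sugiyama and Suzuki \cite{ZSS}. To find stationary points, they reconstruct function values on nested grids by integrating gradients along a rooted tree, with a tolerance for each level. The hierarchical idea behind our upper bound is therefore not new. We add a matching lower bound, including the critical logarithm, and treat arbitrary sets $K$, for which our step sizes also vary within a level.

Several ingredients come from other fields. The sum in Lemma~\ref{lem:dual} is essentially the cost of a dyadic tree in the branched transport model of Gilbert \cite{Gil}. Xia \cite{Xia} uses it to bound that cost for $\alpha>1-1/d$, which is our condition $d>r$. The path sums in \eqref{eq:path} are a discrete landscape function \cite{San}. The energy in Lemma~\ref{lem:count} has the form of a Wolff energy \cite{HW}, and the use of a measure in place of covering numbers is in the spirit of majorizing measures \cite{Tal}. Functions that vary although their derivatives vanish on a large set go back to Whitney \cite{Whi}. In our setting the varying function must itself be a gradient, which requires a different construction.

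\section{The Cost of Tracing an Arbitrary Set of Weights}\label{sec:cost}

\subsection{A Recursion over Dyadic Cubes}

Let $D\in(0,1]$ be the diameter of $K$ in the maximum norm. Put $h=\eps^{1/(q+1)}$ and assume $h\le D$. The cube
\[
Q_0=\Bigl(\min_{\lambda\in K}\lambda_i\Bigr)_{i=1}^d+[0,2D)^d
\]
contains $K$. Starting from $Q_0$, we split every cube $Q$ of side length $\ell(Q)>h$ into $2^d$ half-open cubes of half the side length. Those that meet $K$ are kept and are called the children of $Q$. This gives a finite tree $\T$ whose leaves have side length in $(h/2,h]$. From the leaves upwards, we define
\begin{equation}\label{eq:recursion}
w(Q)=\ell(Q)+\Bigl(\sum_{Q'\text{ child of }Q}w(Q')^r\Bigr)^{1/r},\qquad W=W(K,h)\coloneqq w(Q_0).
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge p-1$. For every compact $K\subseteq\Delta$, every $\lambda^0\in K$ and every $0<\eps\le D^{q+1}$,
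\[
N(K,\eps)\asymp\Bigl(\frac{W(K,h)}{h}\Bigr)^{r}=\eps^{-1/q}\,W(K,h)^{1+1/q}.
\]
The upper bound holds for all $n$ and is attained by RK steps in coordinate directions, followed by interpolation.
\end{theorem}

Both bounds use a variational description of $W$.

\begin{lemma}\label{lem:dual}
We have $W=\max_\mu\sum_{Q\in\T}\ell(Q)\mu(Q)^\alpha$, where $\mu$ ranges over the probability measures on $K$. There is a finitely supported maximizer $\mu^*$, positive on every $Q\in\T$, such that
\begin{equation}\label{eq:path}
\sum_{Q\in\T,\ Q\supseteq P}\ell(Q)\,\mu^*(Q)^{\alpha-1}=W\qquad\text{for every leaf }P.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ have children $Q'$, and put $S=w(Q)-\ell(Q)$. H\"older's inequality gives $\sum_{Q'}\mu(Q')^\alpha w(Q')\le\mu(Q)^\alpha S$, with equality if
\begin{equation}\label{eq:split}
\mu(Q')=\mu(Q)\bigl(w(Q')/S\bigr)^r.
\end{equation}
By induction, the subtree rooted at $Q$ contributes at most $\mu(Q)^\alpha w(Q)$ to the sum. Equality holds for the measure $\mu^*$ that obeys \eqref{eq:split} throughout and places the mass of each leaf at one of its points in $K$. For this measure,
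\[
w(Q')\mu^*(Q')^{-1/r}=\bigl(w(Q)-\ell(Q)\bigr)\mu^*(Q)^{-1/r}.
\]
Telescoping from $Q_0$ to $P$ yields \eqref{eq:path}.
\end{proof}

Let $\Sigma_\ell(\mu)=\ell\sum_{\ell(Q)=\ell}\mu(Q)^\alpha$ be the contribution of one level. As $t\mapsto t^\alpha$ is increasing and subadditive,
\begin{equation}\label{eq:levels}
\tfrac12\Sigma_\ell(\mu)\le\Sigma_{\ell/2}(\mu)\le2^{d}\,\Sigma_\ell(\mu),\qquad\text{and hence}\qquad W(K,h/2)\le(1+2^d)\,W(K,h).
\end{equation}

\subsection{The Lower Bound}

We identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^n$. Fix a tracing method that has error at most $\eps$ on $\F$ and uses at most $N\ge1$ evaluations. We run it on the quadratic problem
\[
f_i^0(x)=\tfrac12\|x\|^2-x_i\quad(i\le d),\qquad f_p^0(x)=\tfrac12\|x\|^2,
\]
whose solution is $x(\lambda)=\lambda$. Let $X\subset\R^n$ consist of the $x$-components of its evaluation points, so $|X|\le N$.

\paragraph{Invisible Perturbations}
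We call $\psi\in C^\infty(\R^n)$ \emph{invisible} if it is affine in a neighborhood of each point of $X$ and $\|D^k\psi\|\le1$ for $2\le k\le q+2$.

\begin{lemma}\label{lem:invisible}
If $a\in K$ and $\psi$ is invisible and vanishes outside $B(a,D/2)$, then $\|\nabla\psi(a)\|\le C\eps$.
\end{lemma}

\begin{proof}
Put $\eta=1-1/L$ and $f_i(x)=f_i^0(x)+\eta\bigl(\psi(x)-\nabla\psi(\lambda^0)^\top x\bigr)$ for $i=1,\dots,p$. Since $\|\lambda^0\|\le1$ and $1+\eta\le L$, we have $f\in\F$. The problems $f$ and $f^0$ have the same initial solution and the same gradient differences, and their Hessians agree near $X$. The method therefore makes the same evaluations and returns the same output for both. So the solution $x(\cdot)$ for $f$ satisfies $\|x(b)-b\|\le2\eps$ for all $b\in K$. By \eqref{eq:residual} with weight $\lambda=b$,
\[
\eta\,\|\nabla\psi(b)-\nabla\psi(\lambda^0)\|=\|\nabla f_\lambda(b)\|\le2L\eps .
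\]
We apply this to $b=a$ and to a point $b\in K$ with $\|b-a\|\ge D/2$, at which $\nabla\psi$ vanishes.
\end{proof}

\paragraph{Sorting the Evaluations by Scale}
Enumerate $X=\{y_0,y_1,\dots\}$ so that each $y_j$, $j\ge1$, is a point farthest from $\{y_0,\dots,y_{j-1}\}$. Let $\delta_j$ be this distance, and let $\delta_0=\infty$. The sequence $(\delta_j)$ is nonincreasing, and for each $t>0$ every point of $X$ is within distance $t$ of $\{y_j:\delta_j>t\}$. Define
\[
\mathcal R=\{D/2,D/4,D/8,\dots\},\qquad X_s=\{y_j:s/4<\delta_j\le4s\}.
\]
A point belongs to $X_s$ for at most four values $s\in\mathcal R$, so
\begin{equation}\label{eq:packing}
\sum_{s\in\mathcal R}|X_s|\le4N.
\end{equation}
An \emph{$s$-cluster} is a connected component of the graph on $X$ that joins points at distance at most $s$. It is \emph{long} if its diameter exceeds $2s$, and \emph{short} otherwise.

\begin{lemma}\label{lem:cluster}
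Every point of a long $s$-cluster has distance less than $3s$ from $X_s$.
\end{lemma}

\begin{proof}
Let $z$ be such a point. Its cluster is not contained in $\bar B(z,s)$. Following a path in the graph until it leaves this ball, we find $z'\in X$ with $s<\|z-z'\|\le2s$. Choose $y,y'\in\{y_j:\delta_j>s/4\}$ within distance $s/4$ of $z,z'$, respectively. Then $0<\|y-y'\|\le5s/2$. The later of these two points in the enumeration therefore lies in $X_s$, and its distance from $z$ is at most $9s/4$.
\end{proof}

\paragraph{Folding Between the Evaluation Points}
The next lemma changes the gradient inside a ball by $c\rho s^q$, provided that the ball contains too few points of $X_s$ to form a path across it. We fold along hyperplanes that miss the long clusters, average over the positions of the folds, and flatten the result near the short clusters.

\begin{lemma}\label{lem:fold}
There are constants $c>0$ and $\kappa\in\{2^{-7},2^{-8},\dots\}$ with the following property. Let $a\in\R^n$, $0<\rho\le1$, and
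\begin{equation}\label{eq:sparse}
0<s\le\kappa\rho,\qquad |X_s\cap B(a,\rho)|\le\kappa\rho/s.
\end{equation}
Then there is an invisible $\psi$ that vanishes outside $B(a,\rho)$ and satisfies $\nabla\psi=c\rho s^qe_1$ on $B(a,\rho/2)$.
\end{lemma}

\begin{proof}
Fix a continuous piecewise affine function $\varphi$ on $\R^n$, with finitely many pieces, that equals $x_1$ on $B(0,0.7)$ and vanishes outside $B(0,0.8)$. It can be obtained by interpolating a smooth cutoff of $x_1$ on a fine triangulation. The function $\varphi$ is locally affine outside finitely many hyperplanes $H_1,\dots,H_J$, and its distributional Hessian is a finite measure.

Call $t\in B(0,0.1)$ admissible if all hyperplanes $a+\rho(t+H_j)$ have distance more than $5s$ from $X_s\cap B(a,\rho)$. Each pair of a point and a hyperplane excludes a slab of width $10s/\rho$. By \eqref{eq:sparse}, the excluded volume is at most $C\kappa$. We fix $\kappa$ so that this is at most half the volume of $B(0,0.1)$. The uniform probability density $\omega$ on the admissible set then satisfies $\|\omega\|_\infty\le C$. Define
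\[
\psi_0(x)=\rho^2s^q\,(\varphi*\omega)\bigl((x-a)/\rho\bigr).
\]
The convolution of a finite measure with a bounded function is bounded, so $\|\nabla^2\psi_0\|_\infty\le Cs^q$. Moreover, $\nabla\psi_0=\rho s^qe_1$ on $B(a,0.6\rho)$, and $\psi_0=0$ outside $B(a,0.9\rho)$. For every $y\in X_s$, the function $\psi_0$ is affine on $B(y,5s)$. For $y\in B(a,\rho)$ this follows from admissibility, and for all other $y$ it vanishes there.

Let $\phi_s$ be a standard mollifier supported in $B(0,s)$, and set $\psi_1=\psi_0*\phi_s$. Then
\[
\|D^k\psi_1\|\le Cs^{q+2-k}\qquad(2\le k\le q+2),
\]
and $\psi_1$ is affine on $B(y,4s)$ for $y\in X_s$. By Lemma~\ref{lem:cluster}, it is affine near every point of a long cluster.

For each short cluster $Z$, choose $z\in Z$ and let $T_Z$ be the first-order Taylor polynomial of $\psi_1$ at $z$. Let $\chi_Z$ be the convolution of the indicator function of $Z+B(0,s/4)$ with $\phi_{s/8}$. It equals one near $Z$ and is supported in $Z+\bar B(0,3s/8)\subset B(z,3s)$. Different clusters are more than $s$ apart, so these supports are pairwise disjoint and contain no point of another cluster. Hence
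\[
\psi_2=\psi_1-\sum_{Z\text{ short}}\chi_Z\,(\psi_1-T_Z)
\]
is affine near every point of $X$. For $0\le k\le q+2$, we have $\|D^k\chi_Z\|\le Cs^{-k}$, and $\|D^k(\psi_1-T_Z)\|\le Cs^{q+2-k}$ on $B(z,3s)$. The product rule gives $\|D^k\psi_2\|\le Cs^{q+2-k}\le C$ for $2\le k\le q+2$.

Finally, the term for $Z$ is zero if $\psi_1$ is affine on $B(z,3s)$. Since $7s<0.1\rho$, this is the case whenever that ball meets $B(a,\rho/2)$ or the complement of $B(a,\rho)$. Thus $\psi_2=\psi_1$ on these two sets, and $\psi=c\psi_2$ has all the required properties.
\end{proof}

For $a\in K$ and $\rho\in\mathcal R$, let $s(a,\rho)$ be the largest $s\in\mathcal R$ satisfying \eqref{eq:sparse}. It exists because $X_s$ is empty for small $s$. For fixed $a$, the Hessians of the corresponding functions from Lemma~\ref{lem:fold} vanish outside the disjoint shells $\rho/2<\|x-a\|<\rho$. Every finite sum of these functions is therefore invisible, and Lemma~\ref{lem:invisible} yields
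\begin{equation}\label{eq:gain}
\sum_{\rho\in\mathcal R}\rho\,s(a,\rho)^q\le C\eps\qquad\text{for all }a\in K.
\end{equation}
In particular, there is a constant $A\ge1$ such that $s(a,\rho)<\kappa\rho$ whenever $\rho\ge Ah$. For such $\rho$ we have $2s(a,\rho)\le\kappa\rho$, so maximality gives
\begin{equation}\label{eq:dense}
\rho<\frac{2s}{\kappa}\,|X_{2s}\cap B(a,\rho)|,\qquad s=s(a,\rho).
\end{equation}

\paragraph{Counting the Evaluations}
By \eqref{eq:gain}, the spacings $s(a,\rho)$ must be small, and by \eqref{eq:dense}, small spacings require many evaluations. However, one evaluation may serve many centers and many radii. The following lemma controls this reuse.

\begin{lemma}\label{lem:count}
Let $\mu$ be a finitely supported probability measure on $K$ with atoms $a$ of mass $\mu_a$, and put $m(a,\rho)=\mu(\bar B(a,2\rho))$. Then
\[
E(\mu)\coloneqq\sum_a\mu_a\sum_{\rho\in\mathcal R,\ \rho\ge Ah}\rho\,m(a,\rho)^{\alpha-1}\le C\eps^\alpha N^{1-\alpha}.
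\]
\end{lemma}

\begin{proof}
We label the pair $(a,\rho)$ by $(s,i)$, where $s=s(a,\rho)$ and $i$ is the number of radii $\rho'>\rho$ in $\mathcal R$ with $s(a,\rho')=s$. For fixed $a$, each label occurs at most once. Put
\[
\tau(s,i)=2^{-i}s^{-(q+1)}\eps/N.
\]
The pair is called heavy if $m(a,\rho)\ge\tau(s,i)$, and light otherwise.

For the heavy pairs, fix $a$. For each spacing $s$ that occurs, let $\rho_s$ be the largest radius with $s(a,\rho_s)=s$. A pair with label $(s,i)$ has $\rho\le2^{-i}\rho_s$. If it is heavy, then
\[
\rho\,m(a,\rho)^{\alpha-1}\le2^{-i}\rho_s\,\tau(s,i)^{\alpha-1}=(N/\eps)^{1-\alpha}\,2^{-i\alpha}\rho_ss^q.
\]
We sum over $i$, use \eqref{eq:gain} to sum over $s$, and average over $a$. The heavy pairs thus contribute at most $C\eps^\alpha N^{1-\alpha}$.

For the light pairs, define $m_y(a)=\mu(\bar B(y,\|a-y\|))$ for $y\in\R^n$. If the atoms are ordered by their distance from $y$, then $m_y(a)$ is at least the cumulative mass up to and including $a$. Since $t^{\alpha-1}$ decreases,
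\begin{equation}\label{eq:order}
\sum_{a:\ m_y(a)<\tau}\mu_a\,m_y(a)^{\alpha-1}\le\int_0^\tau t^{\alpha-1}\,dt=\frac{\tau^\alpha}{\alpha}\qquad(\tau>0).
\end{equation}
If $y\in B(a,\rho)$, then $m_y(a)\le m(a,\rho)$. By \eqref{eq:dense}, a light pair with label $(s,i)$ therefore satisfies
\[
\rho\,m(a,\rho)^{\alpha-1}\le\frac{2s}{\kappa}\sum_{y\in X_{2s}:\ m_y(a)<\tau(s,i)}m_y(a)^{\alpha-1}.
\]
For each label we sum over $a$ and apply \eqref{eq:order}. Using \eqref{eq:packing}, the light pairs contribute at most
\[
C\sum_{s,i}s\,|X_{2s}|\,\tau(s,i)^\alpha=C(\eps/N)^\alpha\sum_{i\ge0}2^{-i\alpha}\sum_s|X_{2s}|\le C\eps^\alpha N^{1-\alpha},
\]
where $s$ ranges over the spacings that occur, for which $2s\in\mathcal R$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $D/2<Ah$, then $\T$ has a bounded number of cubes and $W\le Ch$. The claim then follows from $N\ge1$.

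Otherwise, take $\mu=\mu^*$ and $\rho\in\mathcal R$ with $\rho\ge Ah$. For $Q\in\T$ of side length $\rho$, let $\hat\mu(Q)$ be the mass of the block of $5^d$ grid cubes centered at $Q$. Then $m(a,\rho)\le\hat\mu(Q)$ for $a\in Q$. Summing over this level, we also have $\sum\hat\mu(Q)^\alpha\le5^d\sum\mu(Q)^\alpha$. H\"older's inequality gives
\[
\sum\mu(Q)^\alpha\le\Bigl(\sum\mu(Q)\hat\mu(Q)^{\alpha-1}\Bigr)^{\alpha}\Bigl(\sum\hat\mu(Q)^\alpha\Bigr)^{1-\alpha}.
\]
Together these inequalities show that $\Sigma_\rho(\mu)\le5^{dq}\rho\sum_a\mu_a\,m(a,\rho)^{\alpha-1}$. Hence the levels with $Ah\le\ell\le D/2$ contribute at most $CE(\mu)$ to $W$. There is at least one such level, and only a bounded number of other levels. By \eqref{eq:levels} and Lemma~\ref{lem:count},
\[
W\le CE(\mu)\le C\eps^\alpha N^{1-\alpha}=ChN^{1/r}.\qedhere
\]
\end{proof}

\begin{remark}
The problems in Lemma~\ref{lem:invisible} have the same Hessians and gradient differences in a neighborhood of $X$. The lower bound therefore persists if each evaluation returns all of these, together with their derivatives. In particular, it covers Taylor and Rosenbrock methods.
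\end{remark}

\section{Optimal Pareto Front Tracing by Numerical Integration}\label{sec:integration}

\subsection{Tracing Strategy}

Fix an explicit RK method of order $q$ with nodes in $[0,1]$, for instance an extrapolated Euler method. Any two weights in $\Delta$ are joined within $\Delta$ by a \emph{staircase} of at most $d$ coordinate segments: first lower the coordinates that must decrease, then raise the others. Let $v(Q)$ be the lower corner of $Q\in\T$. It lies in $\Delta$, because it is nonnegative and componentwise at most a point of $K$. The strategy has three stages.

\paragraph{Stage 1: Step Sizes}
Compute $W$ by \eqref{eq:recursion} and $\mu^*$ by \eqref{eq:split}, and set
\begin{equation}\label{eq:steps}
s_Q=(\eps/W)^{1/q}\,\mu^*(Q)^{-\alpha}\qquad(Q\in\T).
\end{equation}
The smallest steps are thus taken near the root, where an error is passed on to many solutions.

\paragraph{Stage 2: Integration}
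Integrate along a staircase from $\lambda^0$ to $v(Q_0)$. Then, from the root downwards, integrate to each $v(Q)$ from the corner of its parent. Every segment of the staircase leading to $v(Q)$ has length at most $\ell(Q)$, and we divide it into $\lceil\ell(Q)/s_Q\rceil$ equal RK steps.

\paragraph{Stage 3: Interpolation}
For each leaf $P$, consider the nodes
\[
(1-h)\,v(P)+h\zeta\in\Delta,\qquad\zeta\in\Delta\cap q^{-1}\Z^d.
\]
Reach each node from $v(P)$ by a staircase with one RK step, of length at most $h$, per segment. The nodes form the principal lattice of a simplex, so the computed values determine a unique polynomial of total degree at most $q$. Define $\tilde x$ on $K\cap P$ to be this polynomial.

\subsection{Error Analysis}

The residual $\nabla f_\lambda$ is constant along exact solutions of \eqref{eq:pde}, as observed in \cite[Section~3]{LBGK}. We measure errors by it, since the local errors then simply add up.

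\begin{lemma}\label{lem:local}
Let $f\in\F$, let $\lambda,\lambda+se_i\in\Delta$, and let $\|\nabla f_\lambda(z)\|\le1$. If $z^+$ results from one RK step of size $s$ in direction $i$, starting at $(z,\lambda)$, then
\[
\|\nabla f_{\lambda+se_i}(z^+)-\nabla f_\lambda(z)\|\le C_0|s|^{q+1}.
\]
\end{lemma}

\begin{proof}
The exact solution of $y'=g_i(y,\lambda+te_i)$ with $y(0)=z$ is determined by $\nabla f_{\lambda+te_i}(y(t))=\nabla f_\lambda(z)$. Thus $\|y(t)\|\le L(L+1)$ for $t$ between $0$ and $s$. Since $|s|\le1$ and $\|g_i(x,\cdot)\|\le2L^2(1+\|x\|)$, all stage points lie in a fixed ball, also for every shorter step. By \cite[Theorem~II.3.1]{HNW}, the local error of a method of order $q$ for a $C^q$ right-hand side is at most $|s|^{q+1}$ times a fixed linear combination of the maxima of $\|y^{(q+1)}\|$ and of the $q$-th derivatives of the stages with respect to the step size. These are bounded uniformly over $\F$. Hence $\|z^+-y(s)\|\le C|s|^{q+1}$, and the claim follows because $\nabla f_{\lambda+se_i}$ is $L$-Lipschitz.
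\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By \eqref{eq:path} and \eqref{eq:steps},
\begin{equation}\label{eq:budget}
\sum_{Q\supseteq P}\ell(Q)s_Q^q=\eps\qquad\text{for every leaf }P.
\end{equation}
The steps from $\lambda^0$ to any interpolation node therefore satisfy $\sum|s|^{q+1}\le d\eps+dh^{q+1}=2d\eps$. Suppose first that $2dC_0\eps\le1$. By induction, Lemma~\ref{lem:local} applies to every step, and all residuals are at most $2dC_0\eps$. By \eqref{eq:residual}, the errors at the nodes are at most $C\eps$.

For a leaf $P$, the Taylor polynomial of $x(\cdot)$ of degree $q$ at $v(P)$ has error at most $Ch^{q+1}$ on $K\cap P$ and at the nodes. Interpolation reproduces this polynomial. The nodes are a translate of a fixed configuration scaled by $h$, and $P$ lies within distance $Ch$ of them, so the Lagrange basis polynomials are bounded by $C$ on $P$. It follows that $\sup_K\|\tilde x-x\|\le C_1\eps$.

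To count the steps, note that \eqref{eq:budget} and $\ell(Q)>h/2$ imply $s_Q\le2h\le4\ell(Q)$. Rounding up and Stage~3 therefore change the count only by a constant factor. By Lemma~\ref{lem:dual}, the number of evaluations is at most
\[
C\sum_{Q\in\T}\frac{\ell(Q)}{s_Q}=C(W/\eps)^{1/q}\sum_{Q\in\T}\ell(Q)\mu^*(Q)^\alpha=C\eps^{-1/q}W^r.
\]
Finally, for arbitrary $\eps\le D^{q+1}\le1$, run the strategy with $2^{-j}h$ in place of $h$, where $j$ is a constant with $2^{j(q+1)}\ge\max\{C_1,2dC_0\}$. The error is then at most $\eps$. By \eqref{eq:levels}, the cost grows only by a constant factor.
\end{proof}

\section{Examples and Comparisons}\label{sec:examples}

Let $M_\ell$ be the number of cubes of side length $\ell$ in $\T$. H\"older's inequality and $\mu(Q)^\alpha=\mu(Q)\mu(Q)^{-1/r}$ give
\begin{equation}\label{eq:simple}
\ell\,\Bigl(\max_{\ell(Q)=\ell}\mu(Q)\Bigr)^{-1/r}\le\Sigma_\ell(\mu)\le\ell\,M_\ell^{1/r}.
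\end{equation}
Note that $d<r$ if $p=2$, that $d=r$ if $(p,q)=(3,1)$, and that $d>r$ otherwise.

\subsection{The Entire Weight Space}

\begin{corollary}\label{cor:full}
For $n\ge p-1$ and $0<\eps\le1/2$,
\[
N(\Delta,\eps)\asymp
\begin{cases}
\eps^{-1/q},&p=2,\\
\eps^{-1}\log^2(1/\eps),&(p,q)=(3,1),\\
\eps^{-d/(q+1)},&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $M_\ell\le C\ell^{-d}$, and the uniform measure satisfies $\mu(Q)\le C\ell(Q)^d$. By Lemma~\ref{lem:dual} and \eqref{eq:simple}, $W\asymp\sum_\ell\ell^{1-d/r}$, summed over the levels $h/2<\ell\le2$. In the three cases this is of order $1$, $\log(1/\eps)$ and $h^{1-d/r}$, respectively. Now apply Theorem~\ref{thm:main}.
\end{proof}

The same proof applies to the $\delta$-weight space of \cite{LBGK}, in which all $p$ weights are at least $\delta$, uniformly for $\delta\le1/(2p)$ and small $\eps$.

\subsection{Finitely Many Weights}

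\begin{corollary}\label{cor:finite}
If $K$ consists of $k\ge2$ weights and $0<\eps\le1$, then
\[
N(K,\eps)\le C\eps^{-1/q}\cdot
\begin{cases}
1,&p=2,\\
\log^2k,&(p,q)=(3,1),\\
k^{1-(q+1)/(qd)},&\text{otherwise}.
\end{cases}
\]
For $n\ge p-1$, this order is attained by the grids $K=\Delta\cap t^{-1}\Z^d$ with integer $1\le t\le1/h$.
\end{corollary}

\begin{proof}
If $h>D$, then $N(K,\eps)\le N(K,D^{q+1})\le C$. Otherwise we use $M_\ell\le\min\{k,C\ell^{-d}\}$ in \eqref{eq:simple}. In the three cases, $W$ is at most a constant times $1$, $\log k$ and $k^{1/r-1/d}$, respectively. For a grid, $k\asymp t^d$, and the uniform measure satisfies $\mu(Q)\le C\ell(Q)^d$ for $\ell(Q)\ge1/t$. These levels give the matching lower bound for $W$.
\end{proof}

\begin{remark}
The bound $W\le\sum_\ell\ell M_\ell^{1/r}$ corresponds to using one step size per level, and it can be too large by an unbounded factor. Let $d=3$, $q=1$ and $h\le8^{-J}$, and let $K$ be the union of the grids $K_j=[0,2^{-j}]^3\cap8^{-j}\Z^3$, $2\le j\le J$. Each level $\ell=8^{-j}$ contributes at least a constant to this sum, which is thus at least $cJ$. For each $K_j$ alone, however, the sum is bounded, since its terms decay geometrically on both sides of $\ell=8^{-j}$. Splitting $\mu^*$ into parts of mass $m_j$ supported on $K_j$ gives $W\le C\sum_j\sqrt{m_j}\le C\sqrt J$.
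\end{remark}

\subsection{Comparison with Predictor--Corrector Methods}\label{subsec:pc}

Define $N_{\mathrm{pc}}(\eps)$ in the same way as $N(\Delta,\eps)$, but let an evaluation return the values, gradients and Hessians of all objectives at a point. This permits Newton corrections. The following benchmark uses standard arguments, which we include for completeness.

\begin{lemma}\label{lem:pc}
For $n\ge p-1$ and $0<\eps\le1$, we have $N_{\mathrm{pc}}(\eps)\asymp\eps^{-d/(q+1)}$.
\end{lemma}

\begin{proof}
Move from $\lambda^0$ to the grid $\Delta\cap h\Z^d$ in at most $d$ steps of length at most $h$. Then integrate along a spanning tree of the grid, with one Newton step after each RK step. By \eqref{eq:class}, a Newton step turns a residual of norm $t$ into one of norm at most $L^3t^2/2$. If $h$ is below a suitable constant, Lemma~\ref{lem:local} shows inductively that all corrected residuals are at most $h^{q+1}$. Stage~3, applied to each grid cell, gives error $Ch^{q+1}$ with $O(h^{-d})$ evaluations in total. Reducing $h$ by a constant factor proves the upper bound.

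Conversely, run a method with $N$ evaluations on $f^0$. By a volume comparison, some $a\in\Delta$ has distance at least $s=cN^{-1/d}$ from $\lambda^0$ and from all evaluation points. Fix $\varphi\in C_c^\infty(B(0,1))$ with $\nabla\varphi(0)\ne0$, and add a small constant multiple of $s^{q+2}\varphi((x-a)/s)$ to every objective. The new problem lies in $\F$ and yields the same data. By \eqref{eq:residual}, its solution for the weight $a$ has moved by at least $cs^{q+1}$. Hence $\eps\ge cN^{-(q+1)/d}$.
\end{proof}

Corollary~\ref{cor:full} and Lemma~\ref{lem:pc} give the last two columns of the table in the introduction.

\section{Conclusions}\label{sec:conclusions}

We have determined the worst-case cost of integrating the Pareto tracing equations for every compact set of weights, up to constant factors. A single tree of coordinate segments is optimal. Other paths, adaptivity, averaging over several paths, or another initial weight in the set can improve on it only by a constant factor. On the entire weight space, the same holds for corrector steps, except for two objectives and for three objectives with $q=1$.

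Our constants depend on the dimensions and the conditioning, and we have not tested the strategy numerically, so the accuracy at which it starts to pay off remains to be determined. The lower bound concerns deterministic methods and $n\ge p-1$. Randomized methods, and problems with fewer decision variables than independent weights, are left for future work.

\end{document}
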